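# The accuracy limit of the 1/c expansion for resistance distances in sparse random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the resistance distance between two connected vertices of an Erdős–Rényi graph of mean degree $c$, in the limit of infinitely many vertices, and determine how accurately its characteristic function can be computed by expanding in $1/c$. At any fixed real Fourier variable $\xi\neq0$, we prove that the expansion exists to all orders and diverges factorially. The smallest error of any truncation is asymptotic, as $c\to\infty$, to $e^{-c}e^{\sqrt{2|\xi|\ln c}}/(4\pi^2|\xi|\ln c)^{1/4}$. This is smaller, by a factor $c^{1-o(1)}$, than the contribution of the subleading peak due to vertices of degree 1, which had been considered out of reach of the expansion. Averaging over a Poisson-distributed truncation order gives a convergent series whose error at fixed $\xi$ is $O(e^{-c})$. The high moments of this resummed series display a contribution located at each resistance $1/d$, of total weight exactly $2e^{-c}c^d/d!$. The weights and leading positions of the low-degree peaks can thus be read off from the perturbative coefficients alone.

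## 1 Introduction

When every edge of a graph is replaced by a unit resistor, the effective resistance between two vertices defines a metric, the resistance distance [1]. It is closely tied to random walks and spanning trees [2]. In well-connected graphs it is close to the sum of the inverse degrees of the two vertices [3]. For Erdős–Rényi graphs of growing mean degree, this approximation has been quantified in [4], and the next correction is known in the dense case [5].

At a fixed mean degree $c>1$, the whole neighborhood of each vertex matters. Grimmett and Kesten [6] proved that the resistance converges in distribution to the sum of the resistances of two independent random trees. The resistance of such a tree obeys a nonlinear distributional equation [7] with no known closed-form solution. Bounds on the average resistance that are uniform in $c$ have recently been given in [8].

Akara-pipattana, Chotibut and Evnin [9] approached this distribution by a heuristic saddle point expansion in $1/c$. Their leading term describes the main peak well, and they explain how higher corrections can be generated. They also identify smaller peaks due to vertices of low degree, notably one near resistance 1 with weight about $2ce^{-c}$. Since this weight is exponentially small, they conclude that $1/c$ corrections cannot recover it, and ask whether other saddle points could. To our knowledge, it has not been shown that the expansion exists to all orders, and its ultimate accuracy has not been determined.

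We settle these two questions for the characteristic function $F(i\xi)$ of the limiting distribution. Let $S_m(i\xi)$ be its expansion through order $c^{-m}$, at a fixed real $\xi\ne0$. We shall prove that, as $c\to\infty$,

$$
\min_{m\ge0}\big|F(i\xi)-S_m(i\xi)\big|\sim \frac{e^{-c}\,e^{\sqrt{2|\xi|\ln c}}}{(4\pi^2|\xi|\ln c)^{1/4}}. \tag{1}
$$

No number of corrections can beat this error. It is nevertheless much smaller than $2ce^{-c}$. Thus the degree 1 peak, though invisible at every fixed order, is included once about $c$ orders are kept. We shall also extract the weights of all the low-degree peaks from the coefficients explicitly.

Several of our tools are classical. Laplace transform equations for the conductance of random trees, and their expansion at large coordination number, go back to Stinchcombe [10]; related equations for sparse graph Laplacians appear in [11]. Expansions of the negative moments of a single Poisson variable are studied in [12]. We handle factorially growing sequences in the manner of [13, 14], and our resummation is a form of Borel's exponential mean [15], akin to Hadamard expansions [16]. The main work here is to control the nonlinear tree equation uniformly in the order of the expansion, precisely enough to see terms below $e^{-c}$.

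In section 2, we set up an exact integral representation. In section 3, we construct the expansion and find its large-order behavior. Section 4 proves (1), together with a lower bound for the mean and variance. Section 5 treats the resummation and the subleading peaks. We close with a discussion. Three technical estimates are proved in the appendices.

## 2 Resistance distance distribution and its Laplace representation

Join each pair of $N$ vertices independently with probability $c/N$, where $c>1$. Let $\sigma$ be the conductance from the root to infinity in a Galton–Watson tree with Poisson($c$) offspring, and put $R=1/\sigma$. Almost surely, $\sigma=0$ exactly when the tree is finite [2]. This event has probability $q<1$, where $q=e^{-c(1-q)}$, so that $q=e^{-c}+O(ce^{-2c})$.

The theorem of [6] states that, as $N\to\infty$, the resistance between vertices 1 and 2 converges in distribution on $[0,\infty]$ to the sum of two independent copies of $R$. The two vertices are connected with probability tending to $(1-q)^2$. Given that they are connected, the limit is therefore $\Omega=R+R'$, with both trees conditioned to be infinite. Our object of study is

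$$
F(t)=\mathbb E\,e^{t\Omega}=\Big(1+\frac{G(t)}{1-q}\Big)^2,\qquad G(t)=\mathbb E\big[e^{tR}-1;\ \sigma>0\big]. \tag{2}
$$

Throughout, $t$ is complex with $|t|\le\tau$, where $\tau\ge1$ is arbitrary but fixed. We take $c\ge c_0$ for a sufficiently large $c_0=c_0(\tau)$. The letter $C$ denotes constants that may depend on $\tau$, and $K$ denotes a Poisson($c$) variable.

Put $Y=1/(1+\sigma)$ and $X=1-Y$. By the series and parallel laws, $\sigma$ is distributed as a sum of $K$ independent copies of $X$. We shall use three equivalent variables,

$$
s,\qquad z=e^{-s},\qquad w=1-z.
$$

The compound Poisson formula gives

$$
\mathbb E\,e^{-s\sigma}=e^{-cw}H,\qquad H=\exp\Big(z\sum_{k\ge1}u_k\frac{s^k}{k!}\Big),\qquad u_k=c\,\mathbb E\,Y^k. \tag{3}
$$

Writing $(1+\sigma)^{-k}$ as a Gamma integral closes the system:

$$
u_k=c\int_0^1 e^{-cw}\frac{s^{k-1}}{(k-1)!}\,H\,dw. \tag{4}
$$

To recover $G$, introduce the Bessel function

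$$
J(s)=I_0(2\sqrt{ts})=\sum_{k\ge0}\frac{(ts)^k}{k!^2}.
$$

Termwise integration gives $e^{t/x}-1=\int_0^\infty J'(s)e^{-sx}ds$ for $x>0$. Hence

$$
G=\int_0^\infty J'(s)\big(e^{-cw}H-q\big)\,ds. \tag{5}
$$

We need only two estimates on the tree, both proved in Appendix A. For every fixed $A>0$ and all sufficiently large $c$,

$$
\mathbb E\big[e^{AR}\mid\sigma>0\big]\le2,\qquad 0\le u_k\le2\quad(k\ge1). \tag{6}
$$

The first justifies the interchange of expectation and integral in (5). The second gives $1\le H\le e^2$ for real $s\ge0$.

## 3 The 1/c expansion to all orders

Formally, (4) and (5) are expanded by replacing each $\int e^{-cw}w^jdw$ with $j!/c^{j+1}$. We now justify this rule, with remainder bounds that hold at all orders simultaneously.

### 3.1 Bookkeeping for remainders

If $f(c)=\sum_{j<n}f_jc^{-j}+O(c^{-n})$, define

$$
[f]_n=\sup_{c\ge c_0}c^n\Big|f(c)-\sum_{j<n}f_jc^{-j}\Big|.
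$$

Then $|f_n|\le[f]_n$ whenever $f_n$ exists, and $[f/c]_{n+1}=[f]_n$. Expanding first $f$ and then $g$ gives

$$
[fg]_n\le\sum_{a=0}^n[f]_a[g]_{n-a}. \tag{7}
$$

We write $f\in\mathcal G_b$ if $[f]_n\le C\,n!\,(n+1)^b$ for all $n\ge0$. Division by $c$ maps $\mathcal G_b$ onto the members of $\mathcal G_{b-1}$ with no constant term. By Stirling's formula,

$$
f=O(c^ae^{-c})\quad\Longrightarrow\quad f\in\mathcal G_{a-1/2},\ \text{ with all } f_n=0. \tag{8}
$$

Set $V_n=n!\,(n+1)^{3/4}$ for $n\geq 0$, and let $V(x)=\sum_{n\ge1}V_nx^n$ be the formal series without the constant term. Appendix B shows that

$$
\sum_{a=1}^{n-1}V_aV_{n-a}\le CV_{n-1}, \tag{9}
$$

and that the coefficients of $\varphi(V(x))$ are $O(V_n)$ whenever $\varphi$ is analytic at 0. By (7) and (9), $\mathcal G_{3/4}$ is closed under products. Dividing by $c^2$, we obtain

$$
f,g\in\mathcal G_{-1/4},\quad f_0=g_0=0\quad\Longrightarrow\quad fg\in\mathcal G_{-5/4}. \tag{10}
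$$

Our integrands are analytic in $w$ on the slit disc $\mathcal D=\{|w|<2\}\setminus[1,2)$. There $s=-\ln(1-w)$ satisfies $|s|\le|\ln|z||+\pi$, so

$$
e^{|s|}\le C/|z|,\qquad |z|\,(e^{|s|}-1)\le C|w|. \tag{11}
$$

We cut the integrals off at $s=\ln c$, and write

$$
\mathcal Lh=\int_0^{1-1/c}e^{-cw}h\,dw.
$$

Appendix C proves two uniform versions of Watson's lemma. First, let $h=\sum h_jw^j$ be analytic on $\mathcal D$ with $|h|\le|z|^{-\gamma}$, where $\gamma$ is $1/8$ or $9/8$. Then $\mathcal Lh$ has the expansion $\sum j!\,h_jc^{-j-1}$, and

$$
|h_j|\le C(j+1)^{\gamma-1},\qquad [\mathcal Lh]_n\le C\,n!\,(n+1)^{\gamma-11/8}. \tag{12}
$$

Second, let $h$ also depend on $c$, with expansion coefficients analytic on $\mathcal D$. Suppose that $n\ge1$ and $[h(w,\cdot)]_a\le D_a|w||z|^{-9/8}$ for all $a<n$ and $w\in\mathcal D$. Then $c\mathcal Lh$ can be expanded termwise through order $n-1$, and

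$$
[c\mathcal Lh]_n\le C\sum_{a=0}^{n-1}D_aV_{n-a}. \tag{13}
$$

The right side of (13) involves only orders below $n$, which makes an induction possible.

### 3.2 The moment equations

Let $U_n=\sup_k[u_k]_n$ and $U(x)=\sum_{n\ge0} U_nx^n$. By (6), $U_0\le2$. Suppose that $U_0,\dots,U_{n-1}$ are finite.

By (11), the exponent in (3) has $[\,\cdot\,]_a\le C|w|U_a$ on $\mathcal D$ for $a<n$. Applying (7) to each term of the exponential series gives

$$
[H-1]_a\le |w|D_a,\qquad\text{where}\quad \sum_aD_ax^a=e^{CU(x)}. \tag{14}
$$

The expansion coefficients $H_a$ of $H$ are analytic on $\mathcal D$, since the series defining them converge locally uniformly.

Now split (4) as

$$
u_k=c\mathcal L\Big(\frac{s^{k-1}}{(k-1)!}\Big)+c\mathcal L\Big(\frac{s^{k-1}}{(k-1)!}(H-1)\Big)+O(ce^{-c}).
$$

The last term is the integral over $w>1-1/c$. Its bound is uniform in $k$, because $H\le e^2$ and $\int_0^1s^{k-1}dw=(k-1)!$. Also, $|s|^{k-1}/(k-1)!\le e^{|s|}\le C|z|^{-9/8}$ uniformly in $k$. We apply (12), (13) and (8) to the three terms respectively. It follows that $U_n$ is finite and

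$$
U_n\le C\sum_{a<n}D_aV_{n-a}.
$$

Thus all the $U_n$ are finite, and $U-U_0$ is bounded coefficientwise by $C'Ve^{C(U-U_0)}$ for some constant $C'$. Let $\varphi$ be the solution of $\varphi(v)=C've^{C\varphi(v)}$ that is analytic at 0. Induction on the order shows that $U-U_0$ is bounded coefficientwise by $\varphi(V)$. The composition property stated after (9), applied to $\varphi$ and to $e^{C\varphi}$, now yields

$$
\sup_k\,[u_k]_n\le CV_n,\qquad [H-1]_n\le C|w|V_n\qquad(n\ge0,\ w\in\mathcal D). \tag{15}
$$

Equation (4) also gives $u_1=1+O(1/c)$ and $u_k=O(c^{1-k})$ for each $k$. Consequently,

$$
H_0=e^{zs},\qquad H_n=zs\,e^{zs}\times(\text{a polynomial in }z,s)\quad(n\ge1). \tag{16}
$$

### 3.3 The generating function

We compare $G$ with the function obtained by replacing the conductance of the tree with the degree of its root. Put

$$
h=\frac{J'(s)}{z}=\sum_{n\ge1}\eta_n(t)\,w^{n-1},\qquad b_n=\frac{(n-1)!}{c^n}.
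$$

Since $|J'(s)|\le\tau e^{2\sqrt{\tau|s|}}$, we have $h=O(|z|^{-1-\epsilon})$ on $\mathcal D$ for every $\epsilon>0$. Define

$$
G_0=\mathbb E[e^{t/K}-1;K\ge1]=\int_0^1(e^{-cw}-e^{-c})\,h\,dw=\sum_{n\ge1}\eta_nb_n\,\mathbb P(K>n). \tag{17}
$$

The termwise integration is valid because $\eta_n=O(n^{1/8})$ and $\mathbb P(K>n)\le c^{n+1}/(n+1)!$. Splitting the integral at $s=\ln c$ gives $G_0=\mathcal Lh+O(c^{1/4}e^{-c})$. Hence $G_0\in\mathcal G_{-1/4}$, with coefficients $(n-1)!\,\eta_n$.

We claim that

$$
G-G_0=\mathcal L\big(h(H_0-1)\big)+\mathcal L\big(h(H-H_0)\big)+O(c^{-3/4}e^{-c}). \tag{18}
$$

The range $s\le\ln c$ in (5) and (17) gives the first two terms, up to the negligible quantity $(q-e^{-c})(J(\ln c)-1)$.

For $s>\ln c$, put $\psi=\mathbb E[e^{-sX};X>0]$. The difference of the two integrands, with respect to $ds$, is $J'(s)$ times

$$
q(e^{c\psi}-1)-e^{-c}(e^{cz}-1).
$$

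In this range, $cz\le1$ and $c\psi\le cz+\ln H\le3$. Moreover, $|\psi-z|\le qz+s\,\mathbb E[Ye^{-sX};X>0]$. Using $c\,\mathbb EY\le2$, we bound the modulus of the displayed expression by

$$
Ce^{-c}s\Big(e^{-7s/8}+c\,\mathbb E\big[e^{-sX};\,0<X<\tfrac78\big]\Big).
$$

Integrated against $|J'|$ over $s>\ln c$, the first term gives $O(c^{-3/4}e^{-c})$. For the second, $1/X=1+R$ gives

$$
\int_0^\infty|J'(s)|\,s\,e^{-sX}ds\le\tau X^{-2}e^{\tau/X}\le Ce^{(\tau+1)R}.
$$

Also, $\mathbb P(X<\frac78)=\mathbb P(\sigma<7)\le e^7\,\mathbb Ee^{-\sigma}\le e^{9-c/2}$. By (6) and the Cauchy–Schwarz inequality, the second term contributes $O(ce^{-5c/4})$. This proves (18).

Each term on the right of (18) belongs to $\mathcal G_{-5/4}$. For the last term, this is (8). For the first, (16) gives $|h(H_0-1)|\le C|z|^{-1/8}$, and we apply (12). The middle term equals $c^{-2}\cdot c\mathcal L(h\tilde H)$, where $\tilde H=c(H-H_0)$ satisfies $[\tilde H]_a\le C|w|V_{a+1}$ by (15). Then (13) and (9) give

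$$
[c\mathcal L(h\tilde H)]_n\le C\sum_{a<n}V_{a+1}V_{n-a}\le CV_n\qquad(n\geq 1).
$$

So $c\mathcal L(h\tilde H)\in\mathcal G_{3/4}$, and the middle term lies in $\mathcal G_{-5/4}$.

In particular, $G\in\mathcal G_{-1/4}$ has no constant term, and $G^2\in\mathcal G_{-5/4}$ by (10). Since (2) gives $F=1+2G+G^2+O(e^{-c}/c)$, we have proved the following.

**Theorem 1.** *Uniformly for $|t|\le\tau$, the function $F(t)$ has an asymptotic expansion $1+\sum_{n\ge1}a_n(t)c^{-n}$, obtained by expanding (2)–(5) termwise. The $a_n$ are polynomials in $t$. Moreover,*

$$
F=1+2G_0+\Delta,\qquad [\Delta]_n\le C\,n!\,(n+1)^{-5/4}\quad\text{for all }n\ge0, \tag{19}
$$

*and $\Delta$ has no constant term.*

By Cauchy's formula, (19) may be differentiated any fixed number of times at $t=0$. It therefore also describes the moments of $\Omega$.

### 3.4 Low and high orders

Iterating (4) gives $u_1=1+c^{-1}+c^{-2}+\cdots$ and $u_2=c^{-1}+\cdots$. Through total degree three in $w$ and $1/c$,

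$$
H/z=1+(2+c^{-1}+c^{-2})\,w+(2+2c^{-1})\,w^2+\tfrac32w^3+\cdots.
$$

Substitution in (5) yields

$$
\mathbb E\,\Omega=\frac2c+\frac4{c^2}+\frac{10}{c^3}+\frac{28}{c^4}+O(c^{-5}),\qquad \operatorname{Var}\Omega=\frac2{c^3}+\frac{16}{c^4}+O(c^{-5}). \tag{20}
$$

The leading terms agree with [9]. We return to the second term of the mean in section 6.

For the high orders, we use $J'(s)=\frac1{2\pi i}\oint e^{t/y+ys}dy$ and $e^{ys}/z=(1-w)^{-y-1}$. These give the first of the following formulas, and telescoping gives the second:

$$
\eta_n=\frac1{2\pi i}\oint e^{t/y}\prod_{j<n}\Big(1+\frac yj\Big)dy,\qquad 1+\sum_{j<n}\frac{\eta_j}{j}=\frac1{2\pi i}\oint e^{t/y}\prod_{j<n}\Big(1+\frac yj\Big)\frac{dy}y. \tag{21}
$$

Fix $t\notin(-\infty,0]$, and integrate over the circle $|y|=r=\sqrt{|t|/\ln n}$. On it, the product equals $n^y(1+O(r))$. The average of $|e^{t/y}n^y|$ over the circle is $I_0(2\operatorname{Re}\sqrt{t\ln n})$. This is $O(|I_\nu(2\sqrt{t\ln n})|)$ for $\nu=0,1$, because $I_\nu(x)\sim e^x/\sqrt{2\pi x}$ along rays with $|\arg x|<\pi/2$. Therefore

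$$
\eta_n\sim J'(\ln n),\qquad \sum_{j\le n}\frac{\eta_j}j\sim J(\ln n),\qquad \frac{\eta_{n+1}}{\eta_n}=1+o(1/n). \tag{22}
$$

The last relation holds because $\eta_{n+1}-\eta_n$ is the first integral in (21) with an extra factor $y/n$.

Theorem 1 gives $a_n=(n-1)!\,\big(2\eta_n+O(n^{-1/4})\big)$. Hence, for $t\notin(-\infty,0]$,

$$
a_n(t)\sim2\,(n-1)!\,\sqrt{\frac t{\ln n}}\;I_1\big(2\sqrt{t\ln n}\big). \tag{23}
$$

Likewise, $\eta_n'(0)=1$ shows that the $n$th coefficient of $\mathbb E\,\Omega$ is asymptotic to $2(n-1)!$. These series diverge at every value of $c$.

## 4 Optimal truncation

### 4.1 The error at an arbitrary order

We treat the characteristic function, the mean and the variance together. Suppose that

$$
f(c)=\sum_{n\ge1}\alpha_nb_n\,\mathbb P(K>n)+g(c),\qquad \frac{\alpha_{n+1}}{\alpha_n}=1+o(1/n),\qquad g\in\mathcal G_{-5/4}, \tag{24}
$$

and that $f$ has expansion coefficients $f_0=g_0$ and $f_n=(n-1)!\,\alpha_n+g_n$. Since $|\alpha_n|=n^{o(1)}$, we have $f_n\sim(n-1)!\,\alpha_n$. Define

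$$
M=\lfloor c\rfloor,\qquad A_m=e^c\Big(\sum_{n=1}^mb_n-\sum_{n=1}^Mb_n\Big).
$$

We shall show that, as $c\to\infty$, uniformly for $c/4\le m\le4c$,

$$
f-\sum_{n\le m}\frac{f_n}{c^n}=-e^{-c}\Big[\sum_{n=1}^M\frac{\alpha_n}n+\alpha_MA_m\big(1+o(1)\big)+O(|\alpha_M|)\Big]. \tag{25}
$$

For all other $m$, we shall show that the error has modulus at least $e^{-2c/3}$.

Start with $m=M$. The truncation error of $g$ is $O(c^{-3/4}e^{-c})$, which is negligible. Since $b_n\mathbb P(K=n)=e^{-c}/n$, the remaining error is $-e^{-c}\sum_{n\le M}\alpha_n/n+Z(\alpha)$, where

$$
Z(\alpha)=\sum_{n>M}\alpha_nb_n\mathbb P(K>n)-\sum_{n\le M}\alpha_nb_n\mathbb P(K<n).
$$

Comparison with geometric series gives

$$
b_n\mathbb P(K>n)\le\frac{c\,e^{-c}}{n(n-M)}\quad(n>M),\qquad b_n\mathbb P(K<n)\le\frac{e^{-c}}{M-n+1}\quad(n\le M).
$$

By the ratio condition in (24), $|\alpha_n-\alpha_M|$ is $O(|\alpha_M||n-M|/M)$ for $M/2\le n\le2M$. For the other $n$ it is $O(|\alpha_M|\max(n/M,M/n)^{1/2})$. Summing these bounds gives

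$$
Z(\alpha)=\alpha_MZ(1)+O(|\alpha_M|e^{-c}).
$$

The two sums in $Z(1)$ nearly cancel. Their terms are $\int_0^1w^{n-1}(e^{-cw}-e^{-c})\,dw$ and $\int_1^\infty w^{n-1}e^{-cw}dw$, respectively. Summing under the integrals and substituting $w=1\mp x$, we find

$$
e^cZ(1)=\int_0^\infty\Big\{\big[(1-x)_+^Me^{cx}-(1+x)^Me^{-cx}\big]+\big[e^{-cx}-(1-x)_+^M\big]\Big\}\frac{dx}x.
$$

The range $x\ge1/2$ contributes an exponentially small amount. For $x\le1/2$, the two brackets are $O((x+cx^3)e^{-Mx^2/3})$ and $O((x+cx^2)e^{-Mx})$. Thus $e^cZ(1)=O(c^{-1/2})$, which proves (25) at $m=M$. The rest of (25) follows because $f_nc^{-n}=\alpha_Mb_n(1+o(1))$ uniformly for $c/4\le n\le4c$, and the $b_n$ are positive.

It remains to treat the other values of $m$. Choose $n_0$ such that, for $n\ge n_0$, the ratio $|f_{n+1}/f_n|$ lies between $5n/6$ and $7n/6$.

- If $n_0\le m<c/4$, the terms with $m<n\le c/3$ decrease in modulus with ratio at most $2/5$. Their sum has modulus at least one third of the first term, which exceeds $e^{-0.6c}$ by Stirling's formula. The terms with $c/3<n\le M$ and the error at $M$ total $O(e^{-0.69c})$.
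- If $m>4c$, we run the same argument backwards from $n=m$ to $n=3c$. The last term dominates, and it is exponentially large.
- If $m<n_0$, the first nonzero omitted coefficient gives an error that decays only as a power of $c$.

We shall also need to know that the increasing real sequence $A_m$ moves in small steps:

$$
A_{m\pm1}-A_m=o(1+|A_m|)\qquad\text{uniformly when }|A_m|\le c. \tag{26}
$$

Indeed, $|A_m|\le c$ forces $m/c\to1$ by Stirling's formula, so the ratios $b_{n+1}/b_n=n/c$ near $n=m$ tend to 1. Fix any integer $k$. If $|m-M|\le k$, the step is $O(c^{-1/2})$. Otherwise, $|A_m|$ contains $k$ terms that are each asymptotic to the size of the step. Since $k$ is arbitrary, (26) follows.

### 4.2 The characteristic function

Take $t=i\xi$ with $\xi>0$; negative $\xi$ follows by conjugation. Write $\ell=\ln c$ and $S_m=1+\sum_{n=1}^ma_nc^{-n}$. By (17), (19) and (22), the function $F$ has the form (24) with $\alpha_n=2\eta_n$. Moreover, $J'(\ell)/J(\ell)\sim e^{i\pi/4}\sqrt{\xi/\ell}$. Thus (25) becomes

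$$
F-S_m=-2e^{-c}J(\ell)\Big[1+o(1)+e^{i\pi/4}\sqrt{\xi/\ell}\;A_m\big(1+o(1)\big)\Big].
$$

Changing $m$ changes only the *real* number $A_m$ at leading order, so the two terms in the bracket cannot cancel. The minimum of $|1+xe^{i\pi/4}|$ over real $x$ is $1/\sqrt2$, attained at $x=-1/\sqrt2$. The bracket therefore has modulus at least $1/\sqrt2-o(1)$, uniformly for $c/4\le m\le4c$.

By (26), some $m\sim c$ has $A_m\sim-\sqrt{\ell/(2\xi)}$ and attains this bound. Orders outside $[c/4,4c]$ have exponentially larger errors. Inserting the asymptotics of $I_0$, we arrive at our main result.

**Theorem 2.** *For every fixed real $\xi\ne0$, as $c\to\infty$,*

$$
\min_{m\ge0}|F(i\xi)-S_m(i\xi)|\sim\sqrt2\,e^{-c}\,\big|I_0\big(2\sqrt{i\xi\ln c}\big)\big|\sim\frac{e^{-c}\,e^{\sqrt{2|\xi|\ln c}}}{(4\pi^2|\xi|\ln c)^{1/4}}.
$$

*The choice $m=\lfloor c\rfloor$ has an error asymptotically $\sqrt2$ times this minimum.*

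We can now compare this error with the degree 1 peak. Given that a tree is infinite, its root has degree 1 with probability $ce^{-c}$. In that case, its resistance is 1 plus the resistance of another infinite tree, as observed in [9]. Pairs with an endpoint of degree 1 therefore contribute $(2+o(1))\,ce^{-c}e^{i\xi}$ to $F(i\xi)$. The sum $S_{\lfloor c\rfloor}$ accounts for this contribution with relative error $c^{-1+o(1)}$.

### 4.3 The mean and the variance

The saddle point scheme of [9] groups the terms differently, in the form $\ln F=\sum_l c^{1-l}\phi_l(\xi/c^2)$. Suppose that such a scheme reproduces the first two cumulants correctly order by order. Stopping at index $l$ then truncates the mean at order $l+1$ and the variance at order $l+3$. We can bound the accuracy of any such pair of truncations.

By (19) and (21), the mean has the form (24) with $\alpha_n=2$. The variance has this form with $\alpha_n=2\sum_{j<n}1/j$, since $(\mathbb E\,\Omega)^2\in\mathcal G_{-5/4}$ by (10). For truncation orders $m,m'\in[c/4,4c]$, formula (25) gives the respective errors

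$$
-2e^{-c}\big[\ell(1+o(1))+A_m(1+o(1))\big],\qquad -2e^{-c}\ell\,\big[\tfrac12\ell(1+o(1))+A_{m'}(1+o(1))\big].
$$

Suppose that both errors have modulus at most $e^{-c}\ell$. Then both orders lie in the stated range, and the second formula forces $A_{m'}\sim-\ell/2$. If $m'-m$ is bounded, (26) gives $A_m\sim-\ell/2$ as well. The first error then has modulus asymptotic to $e^{-c}\ell$. This proves the following.

**Theorem 3.** *Truncate the expansions of $\mathbb E\,\Omega$ and $\operatorname{Var}\Omega$ at orders that may depend on $c$, but whose difference stays bounded. As $c\to\infty$, at least one of the two errors has modulus at least $(1-o(1))\,e^{-c}\ln c$.*

## 5 Resummation and subleading peaks

### 5.1 Averaging the truncation order

Formula (17) suggests keeping a random number $K$ of terms. For a formal series $f=\sum f_nc^{-n}$, define

$$
\mathcal Bf=f_0+\sum_{n\ge1}\frac{f_n}{c^n}\,\mathbb P(K>n).
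$$

This depends only on the coefficients. Since $c^{-n}\mathbb P(K>n)\le c/(n+1)!$ and $a_n=O(n!\,n^{-1/4})$, the series $\mathcal BF$ converges absolutely for every $c>0$, locally uniformly in $t$.

By (17), $\mathcal BG_0=G_0$. Hence (19) gives

$$
|F-\mathcal BF|=\Big|\sum_{n\ge0}\mathbb P(K=n)\Big(\Delta-\sum_{j<n}\Delta_jc^{-j}\Big)\Big|\le e^{-c}\sum_{n\ge0}\frac{[\Delta]_n}{n!}\le Ce^{-c} \tag{27}
$$

for $|t|\le\tau$ and $c\ge c_0$. At fixed real $\xi\neq0$, this beats every ordinary truncation by a factor that tends to infinity with $c$.

### 5.2 High moments of the resummed series

To locate the peaks, we fix $c>0$ and examine the resummed moments

$$
B_p=\partial_t^p\,\mathcal BF\big|_{t=0}
$$

as $p\to\infty$. Constants in this subsection may depend on $c$.

Let $r_k=\sum_nr_{k,n}c^{-n}$ be the formal expansion of $\mathbb E[R^k\mid\sigma>0]$, with $r_0=1$. Then

$$
B_p=\sum_{k=0}^p\binom pk\,\mathcal B(r_kr_{p-k}). \tag{28}
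$$

For $k\ge1$, the series $r_k$ is the expansion of $\mathcal L\big(s^{k-1}H/((k-1)!\,z)\big)$. It starts with $c^{-k}$. Since $|s|^{k-1}/(k-1)!\le8^ke^{|s|/8}$, the estimates (12), (13) and (15) give $|r_{k,n}|\le C8^kV_{n-1}$.

Let $Q_{k,n}$ be the coefficient of $c^{-n}$ in $r_kH$. It vanishes for $n<k$. By (9) and (15), for $w\in\mathcal D$ and $n\ge1$,

$$
|Q_{0,n}|\le C|w|V_n,\qquad |Q_{k,n}|\le C8^kV_{n-1}\quad(k\ge1). \tag{29}
$$

The Beta integral shows that

$$
\mathcal B\big(j!\,c^{-n-j-1}\big)=\int_0^1w^j\kappa_n\,dw,\qquad \kappa_n=e^{-c}\sum_{d\ge1}\frac{c^dz^{d+n}}{(d+n)!}\le\frac{c\,z^{n+1}}{(n+1)!}.
$$

For $l\ge1$, we expand $s^{l-1}Q_{k,n}/z$ in powers $w^j$ and apply this identity termwise. The result is

$$
\mathcal B(r_kr_l)=\int_0^\infty\frac{s^{l-1}}{(l-1)!}\,\Phi_k(s)\,ds,\qquad \Phi_k=\sum_{n\ge k}Q_{k,n}\kappa_n. \tag{30}
$$

The double series converges absolutely, which justifies the rearrangement. Indeed, by (9), (12) and (29), for fixed $k$ and $l$ its terms with $n+j=a$ have total modulus $O(V_a/(a+2)!)=O(a^{-5/4})$.

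For real $s\ge0$ and any $D\ge1$, (29) gives

$$
\sum_{n\ge D}|Q_{k,n}|\kappa_n\le C8^kz^{D+1}, \tag{31}
$$

with $C$ independent of $k$ and $D$. For $k\ge1$ this uses $\sum V_{n-1}/(n+1)!<\infty$. For $k=0$ it uses $V_n\le(n+1)!$ and $w\sum_{n\ge0}z^n=1$. In particular,

$$
|\mathcal B(r_kr_l)|\le C8^k(k+1)^{-l}\qquad(k,l\ge1).
$$

Now fix $D$. By the symmetry of (28), it suffices to consider $k\le p/2$, counting the terms with $k<p/2$ twice. Put $k_0=81(D+1)^2$. The terms with $k_0<k\le p/2$ total at most $C9^pk_0^{-p/2}=C(D+1)^{-p}$. Those with $D\le k\le k_0$ total $O(p^{k_0}(D+1)^{-p})$.

For each remaining $k<D$, we use (31) to discard the terms of $\Phi_k$ with $n\ge D$, and expand the others by (16). This gives

$$
\Phi_k=e^{-c}\sum_{d=1}^Dz^dP_{k,d}(s,c)+O\big((1+s)^Az^{D+1}\big),
$$

with polynomials $P_{k,d}$ and some integer $A$. In (28), the error term contributes at most a power of $p$ times $(D+1)^{-p}$. A monomial $s^iz^d$ contributes

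$$
2\binom pk(p-k)(p-k+1)\cdots(p-k+i-1)\;d^{\,k-i}\,d^{-p}. \tag{32}
$$

This is $d^{-p}$ times a polynomial in $p$, and the polynomial vanishes at $p=0$ unless $k=i=0$. By (16), the terms of $\Phi_0$ that contain no power of $s$ are exactly those of $\kappa_0$, namely $e^{-c}c^dz^d/d!$.

Finally, through order $z^2$,

$$
e^c\Phi_0=cz+\big(\tfrac12c^2+cs\big)z^2+\cdots,\qquad e^c\Phi_1=\tfrac12cz^2+\cdots.
$$

Inserting these in (32) gives the explicit formulas in our last result.

**Theorem 4.** *There are polynomials $\Pi_d(p,c)$ such that, for every fixed $c>0$ and $D\ge1$, and for some $A=A(D)$,*

$$
B_p=e^{-c}\sum_{d=1}^D\Pi_d(p,c)\,d^{-p}+O\big(p^A(D+1)^{-p}\big)\qquad(p\to\infty).
$$

*They satisfy*

$$
\Pi_d(0,c)=\frac{2c^d}{d!},\qquad \Pi_1=2c,\qquad \Pi_2=c^2+3cp.
$$

*In particular, $\lim_{p\to\infty}B_p=2ce^{-c}$.*

For a polynomial $\Pi$, the sequence $\Pi(p)d^{-p}$ is the moment sequence of a unique finite combination of $\delta(\rho-1/d)$ and its derivatives. The total weight of that combination is $\Pi(0)$. In this sense, the resummed series places weight exactly $2\,\mathbb P(K=d)$ at resistance $\rho=1/d$. The factor 2 counts the two endpoints.

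The term $3cp$ provides a check. It is the first-order effect of moving the weight $c^2e^{-c}$ from $1/2$ to $1/2+3/(2c)$. This is where the degree 2 peak should lie: two parallel branches of resistance about $1+1/c$, in series with a typical endpoint of resistance about $1/c$.

## 6 Discussion

At fixed $\xi\ne0$, the $1/c$ expansion of the limiting characteristic function is at its best after about $c$ terms, and its error is then given by (1). The underlying reason is (19). All generations of the tree affect the coefficients, but the degrees of the two endpoints alone determine their leading growth and the leading truncation error. The same degrees produce the subleading peaks, which is why the high orders carry information about those peaks.

The exact coefficients also indicate a correction at low order. Differentiating at $\xi=0$ the Fourier transform of the leading saddle point estimate in section 3.4 of [9] gives the mean $2/c+6/c^2$, whereas (20) gives $2/c+4/c^2+\cdots$. The discrepancy appears to come from the Laplacian determinant. In the notation of [9], the edges at the two marked vertices enter the quadratic forms of the determinant fields with the $\xi$-dependent weight $\zeta=1/(c\phi_0)$. A formal Gaussian integration then supplies an extra factor $\zeta e^{\zeta-1}$, which lowers the mean by $2/c^2$. This explanation is heuristic, while (20) is proved.

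Our results have a definite scope. The limit $N\to\infty$ is always taken first. Theorems 2 and 3 are asymptotic in $c$ and give no numerical error bounds at values such as $c=4$. They concern fixed Fourier modes and the first two cumulants, not the pointwise density. Theorem 4 recovers the weights and leading positions of the peaks, but not their shapes: the resummed degree 1 peak is a point mass at 1, whereas the true one is a shifted copy of the main peak. We have not determined whether the field integral of [9] has further saddle points, but none are needed to obtain these weights.

It would be interesting to find the analogue of (1) when $\xi$ grows with $c$. Extrapolating (1) suggests that the truncation error reaches the weight of the degree 1 peak near $|\xi|=\frac12\ln c$. Our estimates do not cover that regime.

## Appendix A. Bounds on the tree

We prove (6). Given survival, the vertices with infinite lines of descent form a Galton–Watson tree. Its offspring number $K^*$ is Poisson($c(1-q)$) conditioned to be positive [2]. Send a unit flow from the root of this tree, splitting it equally at each vertex, and let $T_n$ be its energy in the first $n$ generations. Thomson's principle gives $R\le\lim T_n$. Also, $T_0=0$ and

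$$
T_{n+1}\overset{d}{=}(K^*)^{-2}\sum_{i\le K^*}\big(1+T_n^{(i)}\big),
$$

where the $T_n^{(i)}$ are independent copies of $T_n$. Two applications of Jensen's inequality yield

$$
\mathbb E\,e^{AT_{n+1}}\le\mathbb E\big[(e^A\,\mathbb Ee^{AT_n})^{1/K^*}\big].
$$

As $c\to\infty$, $K^*\to\infty$ in probability, so $\mathbb E(2e^A)^{1/K^*}\le2$ for large $c$. Induction on $n$ and monotone convergence give the first bound in (6).

Taking $A=4$, we get $\mathbb EY\le q+\mathbb E[R\mid\sigma>0]\le1/2$ for large $c$. By concavity, $1-e^{-sX}\ge wX$, and hence $\mathbb Ee^{-s\sigma}\le e^{-cw/2}$. Equation (4) now gives

$$
u_k\le u_1\le c\int_0^1e^{-cw/2}dw\le2.
$$

## Appendix B. Factorial sequences

For $1\le a\le n/2$, we have $V_aV_{n-a}\le V_n(a+1)^{3/4}/\binom na$. The terms with $a=1,2$ are $O(V_n/n)$. So is the sum of the others, since $\binom na\ge\binom n3$ for $3\le a\le n/2$. By symmetry, this proves (9).

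By induction, (9) bounds the coefficient of $x^n$ in $V(x)^j$, for $1\le j\le n$, by

$$
C^{j-1}V_{n-j+1}\le\frac{C^{j-1}V_n}{(j-1)!}.
$$

The Taylor coefficients of a function $\varphi$ analytic at 0 grow at most geometrically. Summing over $j$ shows that the coefficients of $\varphi(V(x))$ are $O(V_n)$.

## Appendix C. Remainder estimates for Laplace integrals

The coefficient bound in (12) is the transfer estimate of Flajolet and Odlyzko [17]. It follows from Cauchy's formula, on a contour that follows $|w|=3/2$ and goes around the slit at distance $1/(j+2)$. Its constant depends only on $\gamma$.

For the remainder bound, let $n=k+1\ge1$ and $T(w)=\sum_{j<k}h_jw^j$. The remainder is

$$
\int_0^{1-1/c}e^{-cw}(h-T)\,dw-\int_{1-1/c}^\infty e^{-cw}T\,dw.
$$

We must show that, after multiplication by $c^{k+1}/k!$, it is $O(n^{\gamma-3/8})$ uniformly in $c$.

Let $\pi(w)=c^{k+1}w^ke^{-cw}/k!$, which is a probability density on $(0,\infty)$. For $w\ge1/2$ and fixed $a\ge0$, Stirling's formula gives

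$$
c^a\pi(w)\le\frac{2^{1+a}}{k!}\,\sup_{x>0}x^{k+1+a}e^{-x}\le Cn^{a+1/2}. \tag{33}
$$

There are three ranges of integration.

On $[0,1-1/c]$, the coefficient bound gives

$$
|h-T|\le Cw^kn^{\gamma-1}\sum_{i\ge0}(1+i)^{1/8}w^i\le Cw^kn^{\gamma-1}(1-w)^{-9/8}.
$$

By (33), this range contributes at most

$$
Cn^{\gamma-1}\Big(1+c^{1/8}\sup_{w\ge1/2}\pi(w)\Big)\le Cn^{\gamma-3/8}.
$$

On $[1-1/c,1]$, we have $|T|\le Cn^\gamma$. This range contributes at most $Cn^\gamma c^ke^{-c}/k!\le Cn^{\gamma-1/2}$.

On $(1,\infty)$, we have

$$
|T|\le Cw^kn^{\gamma-1}\min\Big(n,\frac1{w-1}\Big).
$$

For the terms with $j\ge k/2$, this follows by summing a geometric series. For those with $j<k/2$, use $w^{j-k}\le\min\big(1,2/(n(w-1))\big)$. By (33) on $[1,2]$, and $\int\pi=1$ beyond it, this range contributes at most $Cn^{\gamma-1/2}(1+\ln n)$.

This proves (12) for $n\ge1$. The case $n=0$ follows from $n=1$.

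To prove (13), write $h=\sum_{a<n-1}c^{-a}h^{(a)}+h^*$, where $|h^*|\le D_{n-1}c^{1-n}|w||z|^{-9/8}$. Since $c\mathcal L(wz^{-9/8})\le C/c$, the term $h^*$ contributes at most $CD_{n-1}$ to $[c\mathcal Lh]_n$. By (12), each of the other terms contributes

$$
\big[c^{1-a}\mathcal Lh^{(a)}\big]_n=\big[\mathcal Lh^{(a)}\big]_{n+1-a}\le CD_a\,(n+1-a)!\,(n+2-a)^{-1/4}\le CD_aV_{n-a}.
$$

Adding these bounds gives (13).
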